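\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand*{\qed}{\hfill\ensuremath{\square}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^\intercal}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Gen}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{The Critical Friction of Variance-Reduced Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The original error bounds for the samplers SVRG-HMC and SAGA-HMC contain a pole at a positive value of the friction. We ask whether anything happens to the samplers there, and we find a phase transition.
For smooth, possibly nonconvex potentials and short epochs, we prove two-sided bounds which show that SVRG subtracts a quantity $D_c$ from the friction $D$ and raises the temperature to $D/(D-D_c)$.
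For every linear Gaussian model we compute the exact small-step value of $D_c$ for both samplers. That of SAGA is at least six times that of SVRG with one-pass epochs.
Below $D_c$ the variance is infinite, and the samplers can fail in two opposite ways. If the Hessians of the data points commute, the Gaussian posterior turns into a Student distribution, which collapses onto the mode as the friction vanishes. With no friction the sampler becomes an optimizer that converges linearly almost surely. On regression with isotropic Gaussian features in dimension three or more, SVRG-HMC instead diverges almost surely at low friction.
We also obtain the limiting law in closed form for one-dimensional strongly log-concave models, including logistic regression.
\end{abstract}

\section{Introduction}
Stochastic gradient Hamiltonian Monte Carlo (SGHMC) draws approximate posterior samples by following Hamiltonian dynamics with mini-batch gradients. It relies on a friction term. \citet{chen2014} showed that, without friction, gradient noise keeps increasing the entropy and drives the sampler away from the posterior.

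\citet{li2019} replaced the mini-batch gradient by the SVRG and SAGA estimators \citep{johnson2013,defazio2014}. They obtained SVRG-HMC, SAGA-HMC and two symmetric splitting variants. With $n$ data points, $L$-smooth log-likelihoods, batch size $b$, epoch length $K$, step size $h$ and friction $D$, the variance-reduction terms in their mean-squared error (MSE) bounds contain the factors
\begin{equation}\label{eq:poles}
\big(D-L^2n^2K^2h^3/b\big)^{-2}\quad\text{(SVRG)},\qquad \big(D-L^2n^4h^3/b^3\big)^{-2}\quad\text{(SAGA)}.
\end{equation}
These factors come from solving a quadratic inequality, and that paper works in a parameter range where they are harmless. Are the poles a defect of the proof or a property of the algorithms? If they are real, what do the algorithms sample on the other side? As far as we know, these questions have not been raised.

The poles have a simple cause. The error of a variance-reduced gradient is proportional to the distance travelled since the stored gradient was computed, and in HMC that distance is proportional to the momentum. Each step therefore multiplies the momentum, approximately, by a random matrix whose mean is the identity. This increases the mean energy at a rate proportional to the kinetic energy, as a negative friction would.

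Mean and typical behavior can differ, however. A positive random factor with mean one has mean square above one and a negative mean logarithm. When many directions exchange energy the fluctuations average out, and the sampler heats up. When the directions are decoupled the logarithm decides, and unbiased gradient noise \emph{cools} almost every path.

\subsection{Our contribution}
\begin{enumerate}
\item We give non-asymptotic upper and lower bounds on the temperature of SVRG-HMC, in any dimension and without convexity (Theorem~\ref{thm:temp}). The pole is real and simple. For short epochs, its worst-case location is asymptotically one sixth of the value in (\ref{eq:poles}).
\item For every quadratic model we determine the critical friction of SVRG-HMC and SAGA-HMC as $h\to0$, together with the stationary covariance above it (Theorem~\ref{thm:gauss}). This separates the two estimators (Corollary~\ref{cor:six}).
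\item We describe what happens below the critical friction. We find the limit law in one dimension (Theorem~\ref{thm:law}), prove collapse for commuting Hessians (Theorem~\ref{thm:collapse}), and give a criterion for almost sure explosion (Theorem~\ref{thm:explode}). For regression with isotropic Gaussian features, the criterion covers all but a fraction $3/(d+1)$ of the subcritical range (Corollary~\ref{cor:reg}).
\end{enumerate}
The results transfer to the symmetric splitting variants (Lemma~\ref{lem:split}).

\subsection{Related work}
\citet{dubey2016} introduced variance reduction for Langevin dynamics, and \citet{chatterji2018} analyzed it in Wasserstein distance. \citet{zou2018} and \citet{hu2021} proved Wasserstein bounds for variance-reduced HMC. The latter note that a small step size is needed for a bound that is uniform in time, and they obtain the same constant for SVRG and SAGA. The closest recent work is by \citet{lu2025}, who bound the MSE of SVRG and SAGA with the UBU integrator. Their bias contains a gradient-noise term of order $h^3$ for small steps. These three analyses of HMC give upper bounds, assume strong convexity and work at a large fixed friction. They do not locate a threshold or identify the stationary law.

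Our limiting model is an oscillator with randomly fluctuating damping, which is well studied in physics. \citet{mendez2011} computed its mean-square stability threshold. \citet{leprovost2006} showed that moments do not predict its almost sure stability, and \citet{biro2005} derived power-law distributions from fluctuating damping. We claim no novelty for these features of the continuous model. What we prove is that the discrete samplers, with their memory, behave in this way, and we compute the constants in any dimension. The tools are averaging \citep{freidlin2012}, backward error analysis \citep{hairer2006} and random affine recursions \citep{kesten1973}.

In optimization, \citet{gurbuzbalaban2021} and \citet{hodgkinson2021} traced heavy tails of stochastic gradient descent to multiplicative noise, and \citet{everett2026} studied the second-moment stability of stochastic momentum. The noise there scales with the position, whereas here it scales with the momentum. This is also why the entropy theorem of \citet{chen2014}, in which the noise depends only on the position, does not contradict collapse.

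\section{Preliminary}
The posterior on $\mathbb R^d$ is proportional to $e^{-f}$, where $f=f_0+\sum_{i=1}^nf_i$, the term $f_0$ is the negative log-prior, and $\inf f=0$. We write $x=(\theta,p)$, $\Ham(x)=f(\theta)+\frac12\|p\|^2$ and $\Ham_t=\Ham(x_t)$. Sums over $i,j$ run over $[n]=\{1,\dots,n\}$.

Fix $1\le b<n$ and $K\ge2$. Let $I_t$ be independent uniform $b$-element subsets of $[n]$, let $w_t^i=\frac nb\mathbf 1\{i\in I_t\}-1$, and let $\xi_t\sim\mathrm N(0,I)$ be independent. The samplers of \citet{li2019} can be written as
\begin{gather}
p_{t+1}=(1-Dh)p_t-h\nabla f(\theta_t)+\zeta_t,\qquad \theta_{t+1}=\theta_t+hp_{t+1},\label{eq:alg}\\
\zeta_t=-h\Delta_t+\sqrt{2\tau Dh}\,\xi_t,\qquad \Delta_t=\sum_iw_t^i\big(\nabla f_i(\theta_t)-\nabla f_i(\alpha_t^i)\big),\notag
\end{gather}
with $\tau=1$. We allow $\tau\in[0,1]$ because other values occur in Section~\ref{sec:split} and in the proofs.

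The anchor is $\alpha_t^i=\theta_{t-a_t^i}$, where $a_t^i$ is its \emph{age}. In SVRG-HMC, $a_t^i=t\bmod K$. In SAGA-HMC, $a_0^i=0$, and $a_{t+1}^i$ equals $1$ if $i\in I_t$ and $a_t^i+1$ otherwise. For SAGA we also allow an arbitrary initial anchor $\alpha_0^i$, which is used until $i$ is first drawn.

Let $u_t^i=(\theta_t-\alpha_t^i)/h$. Apart from the initial condition, it is the sum of the last $a_t^i$ momenta. The state $z_t=(x_t,u_t)$ is a Markov chain when observed at the starts of epochs. This means every $K$ steps for SVRG (where $u_t=0$) and every step for SAGA. Stationary laws refer to this chain. Initial states are deterministic unless stated otherwise.

Theorem~\ref{thm:temp} uses the first assumption below. The other theorems use the second.

\begin{assumption}\label{as:general}
The gradient $\nabla f$ is $\Lambda$-Lipschitz. For some symmetric matrix $H_\circ$, the map $\theta\mapsto\nabla f(\theta)-H_\circ\theta$ is $M$-Lipschitz with $M\le\Lambda$. For all $\theta,\theta'$,
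\[
\sigma_-^2\|\theta-\theta'\|^2\le\E\Big\|\sum_iw_0^i\big(\nabla f_i(\theta)-\nabla f_i(\theta')\big)\Big\|^2\le\sigma_+^2\|\theta-\theta'\|^2 .
\]
\end{assumption}
One can always take $M=\Lambda$, and $M=0$ for a Gaussian posterior. If the $f_i$ are $L$-smooth, one can take $\sigma_-=0$ and $\sigma_+^2=L^2n^2/b$.

\begin{assumption}\label{as:int}
The functions $f_0,\dots,f_n$ are $C^\infty$ with bounded Hessians $H_i=\nabla^2f_i$, and $f$ is strongly convex with its minimum at $0$. Either $d=1$, or all of $f_0,\dots,f_n$ are quadratic.
\end{assumption}
Under Assumption~\ref{as:int} we study the \emph{low-friction limit}. The data, $b$ and $K$ are fixed, and
\begin{equation}\label{eq:limit}
h\to0,\qquad D/h^3\to\gamma\in[0,\infty),\qquad\tau\to1 .
\end{equation}
This is the scale of the poles in (\ref{eq:poles}). We do not impose the normalization $D\ge1$ of \citet{li2019}. It depends on the units, because (\ref{eq:alg}) is invariant under $(\theta,h,D,f)\mapsto(\lambda\theta,\lambda h,D/\lambda,f(\cdot/\lambda))$.

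\section{Variance Reduction as Negative Friction}
In this section we locate the critical friction. Proofs are given in Appendix~\ref{app}.

\subsection{General posteriors}
For SVRG-HMC, define
\[
D_\pm=\frac{(K-1)(2K-1)}{12}\,\sigma_\pm^2h^3,\qquad
\varepsilon=\max\Big\{Kh\sqrt\Lambda,\ \sqrt{Kh(D+D_+)}\Big\},\qquad
P_T=\frac1{Td}\sum_{t<T}\E\|p_t\|^2 .
\]
A small $\varepsilon$ means that an epoch is short compared with the time scales of the dynamics. The quantity $P_T$ is the temperature, whose correct value is $1$.

\begin{theorem}\label{thm:temp}
There are absolute constants $C,\varepsilon_0>0$ such that the following holds for SVRG-HMC under Assumption~\ref{as:general}. Let $\varepsilon\le\varepsilon_0$, let $\tau D>0$, and put $\eta=C\varepsilon(D+D_+)+Mh/4$. The initial state may be random with $\E\Ham_0<\infty$, and $T$ ranges over multiples of $K$.
\begin{enumerate}
\item[(a)] If $D>D_++\eta$, then $\displaystyle\limsup_{T\to\infty}P_T\le\frac{(1+C\varepsilon)\tau D}{D-D_+-\eta}$.
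\item[(b)] If $D>D_--\eta$ and $\E\Ham_T=o(T)$, then $\displaystyle\liminf_{T\to\infty}P_T\ge\frac{(1-C\varepsilon)\tau D}{D-D_-+\eta}$.
\item[(c)] If $D\le D_--\eta$, then $\E\Ham_T\ge\frac12\tau DdhT$. In particular, no stationary law has finite mean energy.
\end{enumerate}
\end{theorem}

For comparison, \citet{li2019} assume that the $f_i$ are also $G$-Lipschitz and bound $dP_T$ by a multiple of $(n^2G^2+D^2d)/(D-L^2n^2K^2h^3/b)^2$. Part (a) does not involve $G$ and has a simple pole.

Parts (b) and (c) show that (a) is sharp for every target. Take any $f_0$ with Lipschitz gradient, an even $n$, and $f_i=(-1)^i\frac L2\|\theta\|^2$, so that $f=f_0$ and $\sigma_-=\sigma_+$. With $K=n/b$ and $n\to\infty$, we have $D_\pm\sim\frac16L^2n^2K^2h^3/b$. Choose $h$ so that $D_\pm$ equals a given constant $D_c$, and fix $D$. Then $\varepsilon,\eta\to0$. For $D>D_c$, the temperature in any stationary regime with finite mean energy tends to $D/(D-D_c)$. For $D<D_c$, the mean energy diverges.

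The heating is visible in the samples themselves. In a stationary regime with finite second moments, the long-run mean of $\theta_t\cdot\nabla f(\theta_t)/d$ is $(1-Dh/2)P_K$ (see the end of Appendix~\ref{app:temp}), while its posterior mean is $1$. So (b) also gives a lower bound on the MSE that does not decay with $T$.

\subsection{Gaussian posteriors}
In the low-friction limit, the estimator enters only through the positive semidefinite matrix
\[
c_{ij}=\frac12\,\E[w_0^iw_0^j]\,\lim_{T\to\infty}\frac1T\sum_{t<T}\E[a_t^ia_t^j].
\]

\begin{lemma}\label{lem:coef}
Let $\bar H=\sum_iH_i$ and $\mathcal V(X)=n\sum_iH_iXH_i-\bar HX\bar H$. Then
\[
\sum_{i,j}c_{ij}H_iXH_j=
\begin{cases}
\dfrac{(K-1)(2K-1)(n-b)}{12b(n-1)}\,\mathcal V(X)&\text{for SVRG},\\[3mm]
\dfrac{(n-b)(2n-b)}{2b^3(2n-b-1)}\Big[(2n-b)\mathcal V(X)+(n-b)\bar HX\bar H\Big]&\text{for SAGA}.
\end{cases}
\]
\end{lemma}

Now let the model be quadratic, with $H=\nabla^2f$. Let $\mathcal S$ be the space of symmetric matrices that commute with $H$. Let $\Pi$ be the orthogonal projection onto $\mathcal S$, which deletes the blocks between different eigenspaces of $H$. Define
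\[
\mathcal C(X)=\Pi\sum_{i,j}c_{ij}H_iXH_j\quad(X\in\mathcal S),\qquad
\gamma_c=\max_{0\ne X\in\mathcal S}\frac{\tr(X\,\mathcal C(X))}{\tr X^2}.
\]
The map $\mathcal C$ is self-adjoint and preserves positive semidefiniteness. Hence $\gamma_c$ is its top eigenvalue, and replacing $X$ by $|X|$ shows that it has an eigenvector $X_*\succeq0$.

\begin{theorem}\label{thm:gauss}
Consider either sampler on a quadratic model satisfying Assumption~\ref{as:int}, in the limit (\ref{eq:limit}).
\begin{enumerate}
\item[(a)] If $\gamma>\gamma_c$, then for small $h$ the chain converges to a unique stationary law, which has finite variance. The stationary value of $\E\theta\theta\T$ tends to $\Theta H^{-1}$, where $\Theta=\gamma(\gamma-\mathcal C)^{-1}(I)$.
\item[(b)] If $\gamma<\gamma_c$ and $D>0$, then for small $h$ no stationary law has finite variance, and $\sup_t\E\|\theta_t\|^2=\infty$ from every initial state.
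\end{enumerate}
\end{theorem}

The critical friction is therefore $D_c=(\gamma_c+o(1))h^3$. The two poles in (\ref{eq:poles}) coincide when $K=n/b$, but the true ones do not.

\begin{corollary}\label{cor:six}
For the same data and batch size, and $K=n/b$, we have $\gamma_c^{\mathrm{SAGA}}\ge6\gamma_c^{\mathrm{SVRG}}$. If $H_1=\dots=H_n\ne0$, then $\gamma_c^{\mathrm{SVRG}}=0<\gamma_c^{\mathrm{SAGA}}$.
\end{corollary}

\section{Below the Critical Friction}
An infinite variance does not tell us where the samples lie. We now study their distribution.

\subsection{The limit law in one dimension}
For $d=1$, put $c(\theta)=\sum_{i,j}c_{ij}f_i''(\theta)f_j''(\theta)\ge0$, and define
\[
A(y)=\iint_{\Ham\le y}d\theta\,dp,\qquad B(y)=3\iint_{\Ham\le y}c(\theta)p^2\,d\theta\,dp .
\]

\begin{theorem}\label{thm:law}
Let $d=1$ and $\gamma>0$. Under Assumption~\ref{as:int}, the formula
\begin{equation}\label{eq:law}
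\pi_\gamma(d\theta\,dp)\propto\exp\bigg(-\int_0^{\Ham(\theta,p)}\frac{\gamma A(y)+\frac23B'(y)}{\gamma A(y)+B(y)}\,dy\bigg)d\theta\,dp
\end{equation}
defines a probability measure. Let $\phi$ be bounded and continuous, and let $\hat\phi=\frac1T\sum_{t=1}^T\phi(\theta_t)$ with $T=\lceil sh^{-4}\rceil$. For either sampler and any fixed initial state, in the limit (\ref{eq:limit}),
\[
\lim_{s\to\infty}\lim_{h\to0}\E\Big(\hat\phi-\int\phi\,d\pi_\gamma\Big)^2=0 .
\]
If $c(0)>0$, then $\pi_\gamma$ converges weakly to the point mass at the mode as $\gamma\to0$.
\end{theorem}

For $c\equiv0$, the law (\ref{eq:law}) is the correct target $e^{-\Ham}$. The last assertion says that at very low friction the samples report almost no posterior uncertainty.

\subsection{Collapse}
For quadratic models we can prove collapse at a fixed step size, and in any dimension.

\begin{theorem}\label{thm:collapse}
Consider either sampler on a quadratic model satisfying Assumption~\ref{as:int}. Suppose that $H_0,\dots,H_n$ have a common orthonormal eigenbasis $e_1,\dots,e_d$, and that
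$c_k=\sum_{i,j}c_{ij}(e_k\T H_ie_k)(e_k\T H_je_k)$ is positive for every $k$.
For every $\gamma_0>0$ there are $h_0,C>0$ such that the chain converges to a unique stationary law whenever $h\le h_0$ and $0\le D\le\gamma_0h^3$. Moreover:
\begin{enumerate}
\item[(a)] The stationary law satisfies $\E\|\theta\|^{1/2}\le C(D/h^3)^{1/4}$. For fixed $h\le h_0$, it therefore converges to the point mass at the mode as $D\to0$.
\item[(b)] If $h\le h_0$ and $D=0$, then $\theta_t$ converges to the mode exponentially fast, almost surely.
\item[(c)] In the limit (\ref{eq:limit}) with $\gamma>0$, the stationary law of $(e_k\T He_k)^{1/2}\,e_k\T\theta$ converges to the law of
\[
\sqrt{\frac{2\gamma}{2\gamma+c_k}}\;\mathsf t_\nu,\qquad\nu=\frac23+\frac{4\gamma}{3c_k},
\]
where $\mathsf t_\nu$ is a Student variable with $\nu$ degrees of freedom.
\end{enumerate}
\end{theorem}

Under the posterior, the coordinate in (c) is standard normal. The limit has variance $\gamma/(\gamma-c_k)$ for $\gamma>c_k$, so the pole is the point where $\nu=2$. The limit loses its mean at $\gamma=c_k/4$. As $\gamma\to0$, its scale tends to zero and $\nu$ tends to $2/3$, whatever the data and the estimator.

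\subsection{Explosion}
Without commutativity the opposite can happen.

\begin{theorem}\label{thm:explode}
Consider SVRG-HMC with $D>0$ on a quadratic model satisfying Assumption~\ref{as:int}, in the limit (\ref{eq:limit}). Suppose that a positive definite $X\in\mathcal S$ and numbers $\gamma_1,\gamma_2$ satisfy
\[
\mathcal C(X)\succeq\gamma_1X,\qquad\sum_{i,j}c_{ij}(p\T XH_ip)(p\T XH_jp)\le\gamma_2(p\T Xp)^2\quad\text{for all }p .
\]
If $\gamma<\gamma_1-\frac32\gamma_2$, then for small $h$ and every initial state, $\liminf_{t\to\infty}t^{-1}\log\Ham_t>0$ almost surely.
\end{theorem}

Here $\gamma_1$ measures the mean growth of the energy and $\gamma_2$ measures its fluctuation. In one dimension the best values are equal, so the condition never holds, in agreement with Theorem~\ref{thm:collapse}.

\section{Symmetric Splitting}\label{sec:split}
SVRG2nd-HMC and SAGA2nd-HMC evaluate the gradient estimate $\tilde\nabla_t$, and store their anchors, at $\theta_t'=\theta_t+\frac h2p_t$. Their update is
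\[
p_{t+1}=e^{-Dh/2}\big(e^{-Dh/2}p_t-h\tilde\nabla_t+\sqrt{2Dh}\,\xi_t\big),\qquad\theta_{t+1}=\theta_t+\tfrac h2(p_t+p_{t+1}).
\]
A change of variables, of a kind familiar in molecular dynamics \citep{leimkuhler2015}, reduces them to (\ref{eq:alg}).

\begin{lemma}\label{lem:split}
The pair $(\theta_t',e^{Dh/4}p_t)$ satisfies (\ref{eq:alg}) with step size $h'=he^{-Dh/4}$, friction $D'=(1-e^{-Dh})/h'$ and $\tau=\frac{Dh/2}{\sinh(Dh/2)}$. The output is $\theta_t=\frac12(\theta_{t-1}'+\theta_t')$.
\end{lemma}

All our theorems apply to this pair. If $h\to0$ and $D/h^3\to\gamma$, then $(h',D',\tau)$ satisfies (\ref{eq:limit}) with the same $\gamma$. Symmetric splitting therefore changes neither $\gamma_c$ nor the limit laws.

\section{Examples}
We evaluate the results on two of the model classes used in the experiments of \citet{li2019}.

\subsection{Bayesian Regression}
Consider linear regression with prior $\mathrm N(0,I)$, unit noise and features $v_i$, so that $H_i=v_iv_i\T$.

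\begin{corollary}\label{cor:reg}
Let the $v_i$ be independent $\mathrm N(0,\Sigma)$ vectors, where $\Sigma$ has extreme eigenvalues $0<\lambda_-\le\lambda_+$. Put $\kappa=\frac{(K-1)(2K-1)(n-b)n^2}{12b(n-1)}$. Almost surely as $n\to\infty$, SVRG-HMC satisfies
\[
\tr\Sigma^2+\lambda_-^2-o(1)\le\gamma_c/\kappa\le\tr\Sigma^2+\lambda_+^2+o(1),
\]
and Theorem~\ref{thm:explode} applies whenever $\gamma/\kappa<\tr\Sigma^2+\lambda_-^2-3\lambda_+^2-o(1)$.
\end{corollary}

For $\Sigma=I$, the variance becomes infinite at $\gamma\approx(d+1)\kappa$, and almost every path diverges below $(d-2)\kappa$. In high dimension the pole thus marks the divergence of the algorithm itself.

Collapse already occurs in the estimation of a Gaussian mean, where $f_i=\frac12\|\theta-y_i\|^2$ and the prior is Gaussian. The SVRG gradient is then exact. For SAGA, Theorem~\ref{thm:collapse} applies with $c_k=\gamma_c\sim n^4/(2b^3)$ as $n/b\to\infty$, which is half of the value in (\ref{eq:poles}).

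\subsection{Bayesian Classification}
Quadratic losses are not Lipschitz, and a Lipschitz loss caps the gradient variance. Collapse survives this cap. Logistic regression with one feature and a Gaussian prior has smooth Lipschitz $f_i$, and it satisfies Assumption~\ref{as:int} after translating the mode to $0$. By Lemma~\ref{lem:coef}, $c(0)>0$ for SAGA as soon as one feature value is nonzero. For SVRG it is positive unless all $f_i''(0)$ are equal. In these cases Theorem~\ref{thm:law} gives the law that is sampled and shows that it collapses.

\section{Conclusion}
The poles in the bounds of \citet{li2019} correspond to a critical friction of order $h^3$. Above it, variance-reduced HMC runs too hot by an explicit factor. Below it, the sampler may diverge, or it may remain stable and concentrate near the mode. The second failure is harder to notice in practice.

Our exact results concern small steps and low friction, and Theorems~\ref{thm:temp} and~\ref{thm:explode} are proved only for SVRG. We do not treat epochs that last as long as an oscillation of the posterior. It would also be interesting to find the exact almost sure threshold for non-commuting Hessians, and to determine how the effect changes the weights of a multimodal posterior.

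\appendix
\section{Missing Proofs}\label{app}

\subsection{Proof of Theorem \ref{thm:temp}}\label{app:temp}
In this subsection $\lesssim$ hides absolute constants. Write $g_t=\nabla f(\theta_t)$ and $\beta=1-Dh$, and let $u_t$ be the common value of the $u_t^i$. Since $f\ge0$, we have $\|g_t\|^2\le2\Lambda f(\theta_t)$, and hence $|g_t\cdot p_t|\le\sqrt\Lambda\,\Ham_t$. All expectations below are finite by induction on $t$.

Let $m=\frac1K\sum_{k<K}k^2=(K-1)(2K-1)/6$. With sums over $0\le t<T$, put
\[
S=\sum\E\|p_t\|^2,\quad\Gamma=\sum\E\|g_t\|^2,\quad U=\frac1m\sum\E\|u_t\|^2,\quad Q=\tau DdhT,\quad\mathcal E=\E\Ham_0+\E\Ham_T .
\]
By Assumption~\ref{as:general}, for some $\tilde D\in[D_-,D_+]$,
\begin{equation}\label{eq:Z}
\sum\E\|\zeta_t\|^2=2Q+2h\tilde DU .
\end{equation}

\paragraph{Energy balance.} We have $p_{t+1}+hg_t=\beta p_t+\zeta_t$, and $\zeta_t$ is a martingale difference. Therefore
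\begin{equation}\label{eq:two}
\E\|p_{t+1}+hg_t\|^2=\beta^2\E\|p_t\|^2+\E\|\zeta_t\|^2,\qquad
\E\,g_t\cdot p_{t+1}+h\E\|g_t\|^2=\beta\,\E\,g_t\cdot p_t .
\end{equation}
Let $V_t=\Ham_t-\frac h2g_t\cdot p_t$ and $e_t=f(\theta_{t+1})-f(\theta_t)-\frac h2(g_t+g_{t+1})\cdot p_{t+1}$. The trapezoid rule is exact for quadratic $f$, so $|e_t|\le\frac14Mh^2\|p_{t+1}\|^2$. Half of the first identity in (\ref{eq:two}), minus $h/2$ times the second, gives
\begin{equation}\label{eq:V}
\E[V_{t+1}-V_t]=\E\Big[-\Big(Dh-\frac{D^2h^2}2\Big)\|p_t\|^2+\frac{Dh^2}2g_t\cdot p_t+\frac12\|\zeta_t\|^2+e_t\Big].
\end{equation}

\paragraph{The gradients.} Sum the second identity in (\ref{eq:two}) and use $\|g_{t+1}-g_t\|\le\Lambda h\|p_{t+1}\|$. This gives
$h\Gamma\le Dh\sqrt{\Gamma S}+\sqrt\Lambda\,\mathcal E+\Lambda h(S+2\mathcal E)$.
Hence $\Gamma\le(D^2+2\Lambda)S+4\sqrt\Lambda\,\mathcal E/h$, and so
\begin{equation}\label{eq:Gamma}
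K^2h^2\Gamma\lesssim\varepsilon^2S+\varepsilon K\mathcal E .
\end{equation}

\paragraph{Comparison of $U$ and $S$.} For each epoch start $s<T$, let $\delta_s^2=\max_{k<K}\E\|p_{s+k}-p_s\|^2$. Put $R=K\sum_s\delta_s^2$ and $S_0=K\sum_s\E\|p_s\|^2$. Since $\E\|u_{s+k}-kp_s\|^2\le k^2\delta_s^2$, Minkowski's inequality shows that both $\sqrt S$ and $\sqrt U$ lie within $\sqrt R$ of $\sqrt{S_0}$. Thus
\[
U\le2S+8R,\qquad|U-S|\le4\sqrt{SR}+4R\le\varepsilon S+8R/\varepsilon .
\]
By (\ref{eq:alg}), (\ref{eq:Z}) and (\ref{eq:Gamma}),
\[
R\le3\big(K^2D^2h^2S+K^2h^2\Gamma+2KQ+2KhD_+U\big)\lesssim\varepsilon^2(S+R)+\varepsilon K\mathcal E+KQ .
\]
For small $\varepsilon_0$ the term $\varepsilon^2R$ can be absorbed on the left. As $KhD_+\le\varepsilon^2$, we obtain
\begin{equation}\label{eq:US}
hD_+|U-S|\lesssim\varepsilon hD_+S+\varepsilon(Q+\mathcal E).
\end{equation}

\paragraph{Conclusion.} Sum (\ref{eq:V}) and insert (\ref{eq:Z}) and (\ref{eq:US}). The remaining terms satisfy $|V_t-\Ham_t|\le\varepsilon\Ham_t$, $D^2h^2\le\varepsilon Dh$ and $\sum\E|e_t|\le\frac14Mh^2S+\varepsilon\mathcal E$. By (\ref{eq:Gamma}), we also have
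$Dh^2\sqrt{\Gamma S}\le Dh(\varepsilon S+h^2\Gamma/\varepsilon)\lesssim\varepsilon DhS+\varepsilon\mathcal E$.
The result is
\[
\big|\E\Ham_T-\E\Ham_0-Q+h(D-\tilde D)S\big|\le\eta hS+C\varepsilon(Q+\mathcal E).
\]
Decrease $\varepsilon_0$ so that $C\varepsilon_0\le1/3$. Then
\[
h(D-D_+-\eta)S\le(1+C\varepsilon)(Q+\E\Ham_0),\qquad
h(D-D_-+\eta)S\ge(1-C\varepsilon)Q-(1+C\varepsilon)\E\Ham_T .
\]
The first inequality gives (a). The second gives (b) and (c). \qed

\medskip
We also verify the identity quoted after the theorem. In a stationary regime with finite second moments, expanding $\|\theta_{t+1}\|^2-\|\theta_t\|^2$ in two ways gives $\sum\E\,\theta_t\cdot p_t=hS/2=-\sum\E\,\theta_t\cdot p_{t+1}$. Taking the inner product of the momentum update with $\theta_t$ then gives $\sum\E\,\theta_t\cdot g_t=(1-Dh/2)S$.

\subsection{Proofs of Lemma \ref{lem:coef}, Corollary \ref{cor:six} and Lemma \ref{lem:split}}
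We have $\E(w_0^i)^2=\frac{n-b}b$ and $\E w_0^iw_0^j=-\frac{n-b}{b(n-1)}$ for $i\ne j$. Let $m_1$ and $m_2$ be the long-run means of $(a_t^i)^2$ and of $a_t^ia_t^j$ for $i\ne j$. Then
\[
\sum_{i,j}c_{ij}H_iXH_j=\frac{n-b}{2bn(n-1)}\Big[\big((n-1)m_1+m_2\big)\mathcal V(X)+(n-1)(m_1-m_2)\bar HX\bar H\Big].
\]
For SVRG, $m_1=m_2=(K-1)(2K-1)/6$. For SAGA, a stationary age is geometric with parameter $q=b/n$, so $m_1=(2-q)/q^2$. At least one of $i,j$ is drawn with probability $q'=q\frac{2n-b-1}{n-1}$. The age recursion gives $m_2=(1-q')m_2+2(1-q)/q+1$, so $m_2=\frac{n-1}{2n-b-1}m_1$. Substitution proves Lemma~\ref{lem:coef}.

For $K=n/b$, the ratio of the two coefficients of $\mathcal V$ is $\frac{6(2n-b)(n-1)}{(2n-b-1)(n-b)}>6$. The maps $\mathcal V(X)=n\sum_i(H_i-\bar H/n)X(H_i-\bar H/n)$ and $X\mapsto\bar HX\bar H$ preserve positive semidefiniteness. Evaluating the Rayleigh quotient of SAGA at the matrix $X_*$ of SVRG gives the first claim of Corollary~\ref{cor:six}. For the second claim, note that $\mathcal V=0$ and take $X=I$.

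For Lemma~\ref{lem:split}, the position update gives $\theta_{t+1}'=\theta_t'+hp_{t+1}$. Multiply the momentum update by $e^{Dh/4}$. The gradient then has coefficient $h'$, the damping factor is $e^{-Dh}=1-D'h'$, and the injected noise has variance $2Dhe^{-Dh/2}=2\tau D'h'$. \qed

\subsection{Averaging}
From now on Assumption~\ref{as:int} holds, and constants may depend on the model. We work in the limit (\ref{eq:limit}), but we also allow $\tau=0$. In limiting formulas $\tau$ stands for its limit. Initial states may depend on $h$ as long as they stay bounded. For fixed $s>0$, let $T=T(s)$ be the first epoch start at or after $sh^{-4}$. Let $T_R$ be the minimum of $T$ and the first time that $\Ham_t>R$.

Let $\varphi_r$ be the exact Hamiltonian flow. For continuous $F$, define the orbit average
\[
\langle F\rangle(x)=\lim_{r\to\infty}\frac1r\int_0^rF(\varphi_vx)\,dv .
\]
The convergence is uniform on compact sets. For $d=1$, this holds because the orbits are periodic with bounded periods. For quadratic $f$, it holds for polynomial $F$ because $F(\varphi_vx)$ is a trigonometric polynomial in $v$, and then for continuous $F$ by approximation. Thus $\langle F\rangle$ is continuous and constant on orbits.

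Let $\Psi_h$ be the step (\ref{eq:alg}) with $D=0$ and $\zeta_t=0$, which is the symplectic Euler map. Write $\E_t$ for expectation given the past at time $t$, and define
\[
\Gen J=-\gamma\,p\cdot\nabla_pJ+\tau\gamma\tr\nabla_p^2J+\sum_{i,j}c_{ij}(H_ip)\T\nabla_p^2J\,(H_jp).
\]

\begin{lemma}\label{lem:avg}
Let $F$ be continuous. Let $J_h\to J$ in $C^2$ on compact sets. Suppose that the second and third derivatives of $J_h$ are uniformly bounded, and that $J_h\circ\Psi_h-J_h=o(h^4)$ uniformly. Then both
\[
\max_{k\le T_R}\Big|h^4\sum_{t<k}(F-\langle F\rangle)(x_t)\Big|\quad\text{and}\quad
\max_{k\le T_R}\Big|\sum_{t<k}\big[\E_tJ_h(x_{t+1})-J_h(x_t)-h^4\langle\Gen J\rangle(x_t)\big]\Big|
\]
tend to $0$ in $L^1$.
\end{lemma}

\noindent\emph{Proof.} Before $T_R$, each summand is $O(h^4(1+\max_ia_t^i)^2)$, and the ages have uniformly geometric tails. Both maxima are therefore bounded in $L^2$, and it suffices to prove convergence in probability.

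Let $\ell=\lceil\log^2(1/h)\rceil$. With probability tending to one, $a_t^i\le\ell$ and $\|\xi_t\|\le\ell$ for all $i$ and all $t\le T$. We work on this event, with $t<T_R$. Then $u_t=O(\ell)$ and $\zeta_t=O(h^2\ell)$, so $x_{t+1}=\varphi_hx_t+O(h^2\ell)$.

By Gronwall's inequality, any block of $\lceil r/h\rceil$ iterates stays within $O_r(h\ell)$ of an exact orbit. The average of $F-\langle F\rangle$ over such a block therefore tends to zero uniformly when $h\to0$ and then $r\to\infty$. An incomplete block contributes $O_r(h^3)$ to the normalized sum. This proves the first claim.

For the second claim, write $x_{t+1}=\Psi_h(\theta_t,p_t-Dhp_t+\zeta_t)$. For $t>\ell$ we have $u_t^i=a_t^ip_t+O(h\ell^2)$, and hence
\[
\nabla f_i(\theta_t)-\nabla f_i(\alpha_t^i)=ha_t^iH_i(\theta_t)p_t+O(h^2\ell^2).
\]
Put $F_{ij}=(H_ip)\T\nabla_p^2J_h(H_jp)$. Since $\E_t\zeta_t=0$ and $\E_t\|\zeta_t\|^3=O(h^6\ell^3)$, Taylor's formula in $p$ gives, uniformly in $t$,
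\begin{equation}\label{eq:step}
\E_tJ_h(x_{t+1})-J_h(x_t)=h^4\Big[-\gamma\,p\cdot\nabla_pJ_h+\tau\gamma\tr\nabla_p^2J_h+\frac12\sum_{i,j}\E[w_0^iw_0^j]\,a_t^ia_t^jF_{ij}\Big](x_t)+o(h^4).
\end{equation}
The steps $t\le\ell$ contribute only $O(h^4\ell^3)$ in total.

Now divide time into blocks of $\lceil h^{-1/2}\rceil$ steps. On each block, $F_{ij}(x_t)$ varies by $O(\sqrt h)$. The block average of $a_t^ia_t^j$ converges in $L^1$ to its long-run mean, uniformly over the blocks. For SVRG this is periodicity. For SAGA it follows from the ergodic theorem, because the ages agree with a stationary ergodic sequence once every index has been drawn, and they are dominated by it before then.

In the sum of (\ref{eq:step}) over $t$, we may therefore replace $\frac12\E[w_0^iw_0^j]a_t^ia_t^j$ by $c_{ij}$, with an error that tends to zero in probability. The bracket becomes $\Gen J_h=\Gen J+o(1)$. It remains to apply the first claim to $F=\Gen J$. \qed

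\subsection{Proof of Theorem \ref{thm:gauss}}
For a quadratic model, $T$ steps act as $z\mapsto\Phi z+N$. The matrix $\Phi$ depends only on the mini-batches and describes the dynamics with $\tau=0$. Given the mini-batches, $N$ is a centered Gaussian vector. Successive blocks give independent copies $(\Phi_k,N_k)$. For $X\in\mathcal S$, let
\[
J_X=\tfrac12\big(p\T Xp+\theta\T XH\theta\big),\qquad J_{X,h}=J_X-\tfrac h2\,p\T XH\theta .
\]
Substitution shows that $J_{X,h}\circ\Psi_h=J_{X,h}$. Products of different frequencies average to zero along the flow, so for every symmetric $Q$,
\begin{equation}\label{eq:pinch}
\langle p\T Qp\rangle=J_{\Pi Q},\qquad\langle\theta\T Q\theta\rangle=J_{H^{-1}\Pi Q}.
\end{equation}

\begin{lemma}\label{lem:quad}
The following hold for quadratic models and $m\in\{\frac12,2\}$. Implied constants may depend on $s$ and on an upper bound for $D/h^3$.
\begin{enumerate}
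\item[(i)] For small $h$, $\E\max_{t\le T}\|x_t\|^4+\max_{t\le T}\E\|u_t\|^4\lesssim\|z_0\|^4+(\tau D/h^3)^2$.
\item[(ii)] With $X(v)=e^{v(\mathcal C-\gamma)}X$, we have $\E J_X(x_T)=J_{X(s)}(x_0)+\tau\gamma\int_0^s\tr X(v)\,dv+o(1)$.
\item[(iii)] $\E\|z_T\|^m\le C_0\,\E\Ham_T^{m/2}+o(1)$, where $C_0$ does not depend on $s$ or $\gamma$.
\item[(iv)] If $\E\|\Phi\|^m\le\frac12$, then the chain converges to a unique stationary law, for which $\E\|z\|^m\lesssim(\tau D/h^3)^{m/2}$. Two copies driven by the same randomness satisfy $\E\|z_t-z_t'\|^m\lesssim2^{-t/T}\E\|z_0-z_0'\|^m$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} (i) Let $\Xi=\Psi_h\operatorname{diag}(I,(1-Dh)I)$. Since $\Psi_h$ preserves $J_{I,h}$ and $Dh=O(h^4)$, the matrices $\Xi^{\pm t}$ are bounded for $t\le T$. The process $\Xi^{-t}x_t$ is a martingale with increments $O(\|\zeta_t\|)$. Write $|\cdot|_4$ for the $L^4$ norm. Burkholder's inequality gives
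\[
\Big|\max_{k\le t}\|x_k\|\Big|_4^2\lesssim\|z_0\|^2+\tau Dht+h^4\sum_{k<t}|u_k|_4^2 .
\]
Moreover, $|u_k|_4\lesssim\|z_0\|+\max_{j\le k}|p_j|_4$. This is immediate for SVRG. For SAGA it follows from $|u_{k+1}^i|_4\le(1-b/n)^{1/4}|u_k^i|_4+|p_{k+1}|_4$. Gronwall's inequality proves (i).

(ii) By (i), $\Pr(T_R<T)\lesssim R^{-2}$. For quadratic $F$ and for $J_h=J_{X,h}$, the unstopped maxima in Lemma~\ref{lem:avg} are bounded in $L^2$, again by (i). For these functions the lemma therefore holds with $T$ in place of $T_R$. By (\ref{eq:pinch}),
\[
\langle\Gen J_X\rangle=J_{(\mathcal C-\gamma)X}+\tau\gamma\tr X .
\]
So the functions $v\mapsto\E J_X(x_{\lfloor vh^{-4}\rfloor})$ satisfy a closed system of linear integral equations on $[0,s]$, up to a uniform error $o(1)$. Solving the system gives (ii).

(iii) By (i) and the proof of Lemma~\ref{lem:avg}, both $x_T-x_{T-\ell}$ and $u_T^i-\min\{a_T^i,\ell\}p_{T-\ell}$ tend to zero in probability. The truncated ages have bounded moments and are independent of $x_{T-\ell}$. The claim follows, since (i) provides uniform integrability and $\|x\|^2\lesssim\Ham(x)$.

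(iv) The series $\sum_{k\ge1}\Phi_1\cdots\Phi_{k-1}N_k$ converges in $L^m$. Its law is invariant for the block chain, and (i) gives its moment bound. The difference of two copies follows the dynamics with $\tau=0$. Its $m$-th moment is thus at least halved by each block, and (i) controls it within a block. Hence the invariant law of the block chain is unique. The epoch kernel commutes with the block kernel, so it preserves this law, and the coupling gives convergence. \qed

\paragraph{Part (a).} We have $\|X(s)\|_F\le e^{-(\gamma-\gamma_c)s}\|X\|_F$. Apply (ii) and (iii) with $\tau=0$, $X=I$ and $z_0$ ranging over a basis. For a sufficiently large fixed $s$ and all small $h$, this gives $\E\|\Phi\|^2\le\frac12$, so (iv) applies.

Now start the chain at $0$ and average $\E\,\theta_t\T Q\theta_t$ over $t<kT$. By (iv), and because $\theta_t$ moves by $O(h)$ in $L^2$ within an epoch, this average equals the stationary value up to $O(1/k)+o(1)$. By Lemma~\ref{lem:avg} and (\ref{eq:pinch}), it also equals the average of $\E J_{H^{-1}\Pi Q}(x_t)$ up to $o(1)$. Let $h\to0$ and then $k\to\infty$. By (ii), the limit is
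\[
\gamma\tr\big[(\gamma-\mathcal C)^{-1}(H^{-1}\Pi Q)\big]=\tr(\Theta H^{-1}Q).
\]

\paragraph{Part (b).} Take $s=1$, and let $\mathcal T_hJ(z)=\E J(\Phi z)$ act on quadratic forms on the state space. These operators are bounded by (i). By (ii), each of their limit points has the eigenvector $J_{X_*}$ with eigenvalue $e^{\gamma_c-\gamma}>1$. The spectral radius is continuous, so $\mathcal T_h$ has spectral radius $\lambda>1$ for small $h$.

The operator $\mathcal T_h$ preserves the cone of nonnegative forms. By the Perron--Frobenius theorem for cones, $\mathcal T_hJ=\lambda J$ for some nonzero form $J\ge0$. Then
\begin{equation}\label{eq:grow}
\E J(z_{(k+1)T})=\lambda\,\E J(z_{kT})+\E J(N).
\end{equation}

We claim that $\E J(N)>0$. Otherwise, some nonzero functional $l_\theta\cdot\theta_T+l_p\cdot p_T+\sum_il_i\cdot u_T^i$ vanishes almost surely for the chain started at $0$. (For SVRG the $l_i$ are absent.) Given any sequence of mini-batches, $(p_1,\dots,p_T)$ has a density, so the coefficient of each $p_t$ in this functional must vanish. Choose a sequence that draws every index after step $0$. The coefficient of $p_1$ then gives $l_\theta=0$. The coefficient of $p_{T-1}$ gives $\sum_{i\notin I}l_i=0$ for every $b$-element set $I$, which forces all $l_i=0$. Finally, the coefficient of $p_T$ gives $l_p=0$, a contradiction.

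So (\ref{eq:grow}) excludes a stationary law with finite variance, and it shows that $\E\|z_{kT}\|^2\to\infty$. If $\theta_t$ were bounded in $L^2$, then so would be $p_t=(\theta_t-\theta_{t-1})/h$ and, as in the proof of (i), $u_t$. This proves (b). \qed

\subsection{Proof of Theorem \ref{thm:law}}
For $d=1$, orbit averages are functions of the energy $y$, and the orbit of energy $y$ has period $A'(y)$. The coarea formula and Green's formula $\oint F\,d\theta=\iint\partial_pF$ give
\[
\langle p^2\rangle=A/A',\qquad\langle cp^2\rangle=B'/(3A'),\qquad\langle cp^4\rangle=B/A' .
\]
For a function $g$ of the energy,
$\Gen(g\circ\Ham)=(\tau\gamma p^2+cp^4)g''+(\tau\gamma+(c-\gamma)p^2)g'$.
Its orbit average is therefore
\begin{equation}\label{eq:gen}
\mathcal Ag=\frac1{A'}\Big[(\tau\gamma A+B)g''+\big(\tau\gamma A'+\tfrac13B'-\gamma A\big)g'\Big].
\end{equation}

\begin{lemma}\label{lem:diff}
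Let $d=1$ and $\gamma\ge0$, and fix the initial state. The process $Y_v^h=\Ham_{\lfloor vh^{-4}\rfloor}$ converges in law to the diffusion $Y$ with generator $\mathcal A$ and $Y_0=\Ham_0$.
\end{lemma}

\noindent\emph{Proof.} We first check that the limit is well defined. There is a smooth increasing bijection $\chi$ with $f(\chi(v))=v^2/2$, and $\chi'$ is bounded above and away from zero. With $r=\sqrt{2y}$,
\[
A'(y)\,\langle F\rangle(y)=\int_0^{2\pi}F\big(\chi(r\cos\psi),r\sin\psi\big)\,\chi'(r\cos\psi)\,d\psi .
\]
For smooth $F$ this is a smooth even function of $r$, and hence a $C^1$ function of $y\ge0$. In particular $A'\asymp1$, and the coefficients of $\mathcal A$ are locally Lipschitz. Extend them as constants to $y<0$. The associated stochastic differential equation has a locally Lipschitz drift and a locally $\frac12$-H\"older noise coefficient, both of at most linear growth. By the Yamada--Watanabe theorem \citep[Chapter~23]{kallenberg2002}, it has a unique solution, and this solution does not explode.

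Next we construct the test functions. Backward error analysis for the symplectic Euler method \citep[Chapter~IX]{hairer2006} provides smooth functions $F_1,F_2,F_3$ such that $\tilde\Ham=\Ham+hF_1+h^2F_2+h^3F_3$ satisfies $\tilde\Ham\circ\Psi_h-\tilde\Ham=O(h^5)$ on compact sets. Given $g\in C_c^\infty(\mathbb R)$, choose a ball whose interior contains $\{\Ham\le1+\max\operatorname{supp}g\}$. Let $J_h=g\circ\tilde\Ham$ on this ball and $J_h=0$ outside it. For small $h$, the hypotheses of Lemma~\ref{lem:avg} hold with $J=g\circ\Ham$.

It follows that $g(Y_v^h)-\int_0^v\mathcal Ag(Y_r^h)\,dr$, stopped at $h^4T_R$, differs from a martingale by a process whose supremum tends to zero in $L^1$. The largest jump of the stopped $Y^h$ tends to zero in probability. By \citet[Theorems~3.9.1 and~3.9.4]{ethier1986}, the stopped processes are tight. Every limit point is continuous and solves the martingale problem for $\mathcal A$ until it reaches any given level below $R$. Uniqueness identifies the limit, and non-explosion allows $R\to\infty$. \qed

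\paragraph{The invariant law.} Now let $\tau=1$ and $\gamma>0$. Put $W=\gamma A+B$ and
\[
\rho(y)=W(y)^{-2/3}\exp\Big(-\gamma\int_1^y\frac{A-\frac23A'}W\Big).
\]
Then $\rho'/\rho=-(\gamma A+\frac23B')/W$. So $\rho(\Ham)$ is proportional to the density in (\ref{eq:law}), and $\mathcal Ag=(W\rho g')'/(A'\rho)$. Thus $Y$ has scale density $1/(W\rho)$ and speed density proportional to $A'\rho$.

We have $A\asymp y$, $B'\lesssim y$ and $B\lesssim y^2$. Near $0$, the function $\rho$ is therefore bounded above and away from zero, and the scale density is of order $1/y$.

For large $y$, choose $y_0\ge1$ and $\delta>0$ such that $A-\frac23A'\ge\delta y$ on $[y_0,\infty)$. Let $Z(y)=\int_{y_0}^yv\,W(v)^{-1}dv$. On $[y_0,\infty)$ we have
\[
\rho\lesssim W^{-2/3}e^{-\delta\gamma Z}=y^{-2/3}\big(Z'e^{-3\delta\gamma Z/2}\big)^{2/3}.
\]
The implied constant is independent of $\gamma$, because $\gamma/W\le1/A$. H\"older's inequality now gives
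\begin{equation}\label{eq:tail}
\int_{y_1}^\infty\rho\lesssim y_1^{-1/3}\gamma^{-2/3}\qquad(y_1\ge y_0).
\end{equation}
So the speed measure is finite, and $\pi_\gamma$ is a probability measure. Also $W\rho\lesssim W^{1/3}=O(y^{2/3})$ at infinity, so the scale function is unbounded at both ends. Hence $Y$ is positive recurrent on $(0,\infty)$. If $Y_0=0$, it leaves $0$ at once, because its drift there is $\gamma>0$.

By Lemmas~\ref{lem:avg} and~\ref{lem:diff}, $\hat\phi$ converges in law to $\frac1s\int_0^s\langle\phi\rangle(Y_v)\,dv$ as $h\to0$. By the ergodic theorem for one-dimensional diffusions \citep[Chapter~23]{kallenberg2002}, this average tends almost surely to $\int\phi\,d\pi_\gamma$ as $s\to\infty$. Since $\phi$ is bounded, the MSE tends to zero as claimed.

\paragraph{Collapse.} Let $c(0)>0$ and $\gamma\to0$. Then $B\asymp y^2$ on $(0,1]$ and $B\gtrsim y^{3/2}$ on $[1,\infty)$. On $[\gamma,y_0]$, the exponential factor in $\rho$ is bounded above and away from zero, uniformly in $\gamma$. Therefore $\int_\gamma^{2\gamma}\rho\gtrsim\gamma^{-1/3}$.

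On the other hand, $\rho\lesssim1/y$ on $[1,\infty)$. Using (\ref{eq:tail}) with $y_1=\gamma^{-2}$, we get $\int_y^\infty\rho=O(\log(1/\gamma))$ for each fixed $y>0$. Since $A'\asymp1$, it follows that
\[
\pi_\gamma(\Ham>y)=O\big(\gamma^{1/3}\log(1/\gamma)\big)\to0 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:collapse}}
In the common eigenbasis, coordinate $k$ follows a one-dimensional recursion with $c(\theta)\equiv c_k$. For a harmonic oscillator, $\langle p^2\rangle=y$ and $\langle p^4\rangle=\frac32y^2$. With $\tau=0$, the generator (\ref{eq:gen}) is therefore
\[
\mathcal Ag=\tfrac32c_ky^2g''+(c_k-\gamma)yg' .
\]
So $Y$ is a geometric Brownian motion, and
\[
\E Y_s^{1/4}=Y_0^{1/4}\exp\big(-s(c_k/32+\gamma/4)\big).
\]
By Lemma~\ref{lem:diff} and Lemma~\ref{lem:quad}(i), the corresponding moment of the energy of coordinate $k$ converges to this value.

Now sum over the coordinates, apply Lemma~\ref{lem:quad}(iii), and sum over a basis of initial states. For a large $s$ that does not depend on $\gamma$, we obtain $\limsup\E\|\Phi\|^{1/2}\le\frac14$ along every sequence with $h\to0$ and $D/h^3\to\gamma\in[0,\gamma_0]$. By compactness, there is $h_0$ such that $\E\|\Phi\|^{1/2}\le\frac12$ whenever $h\le h_0$ and $D\le\gamma_0h^3$. Lemma~\ref{lem:quad}(iv) gives the stationary law and part (a).

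If $D=0$, then $N=0$, and $\E\|z_t\|^{1/2}\lesssim2^{-t/T}\|z_0\|^{1/2}$. Markov's inequality and the Borel--Cantelli lemma give (b).

For (c), let $\phi$ be a bounded Lipschitz function of coordinate $k$. It is also $\frac12$-H\"older. By Lemma~\ref{lem:quad}(iv), its stationary mean differs by $O(1/j)+o(1)$ from its expected average over $jT$ steps started at $0$. Let $h\to0$ and then $j\to\infty$. By Theorem~\ref{thm:law}, the stationary mean tends to $\int\phi\,d\pi_\gamma$.

It remains to evaluate $\pi_\gamma$. Write $\omega^2=e_k\T He_k$. Then $A=2\pi y/\omega$ and $B=\frac32c_kyA$, so the integrand in (\ref{eq:law}) is $(\gamma+2c_k)/(\gamma+\frac32c_ky)$. Hence
\[
\pi_\gamma(d\theta\,dp)\propto\Big(1+\frac{3c_k}{4\gamma}(\omega^2\theta^2+p^2)\Big)^{-1-\nu/2}d\theta\,dp .
\]
This is a bivariate Student law for $(\omega\theta,p)$, with $\nu$ degrees of freedom and squared scale $\frac{4\gamma}{3c_k\nu}=\frac{2\gamma}{2\gamma+c_k}$. Its marginals are as stated. \qed

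\subsection{Proof of Theorem \ref{thm:explode}}
First take $\tau=0$. Away from the origin,
\[
\Gen\log J_X=\frac{p\T\big(\sum_{i,j}c_{ij}H_iXH_j-\gamma X\big)p}{J_X}-\frac{\sum_{i,j}c_{ij}(p\T XH_ip)(p\T XH_jp)}{J_X^2}.
\]
The function $J_X$ is constant on orbits. By (\ref{eq:pinch}), the first term has orbit average at least $\gamma_1-\gamma$.

Along an orbit, the eigenspace of $H$ with eigenvalue $\omega^2$ contributes $y_\omega+r_\omega\cos(2\omega v+\psi_\omega)$ to $p\T Xp$. Here $\sum_\omega y_\omega=J_X$, and $|r_\omega|\le y_\omega$ because the contribution is nonnegative. Hence $\langle(p\T Xp)^2\rangle=J_X^2+\frac12\sum_\omega r_\omega^2\le\frac32J_X^2$, and
\[
\langle\Gen\log J_X\rangle\ge\delta:=\gamma_1-\tfrac32\gamma_2-\gamma>0 .
\]
The averaged function is a quotient of a polynomial by $J_X^2$, so its time averages converge uniformly on the unit sphere. Fix $r$ such that $\int_0^r\Gen\log J_X(\varphi_vx)\,dv\ge\delta r/2$ whenever $\|x\|=1$. Let $T'$ be the first epoch start after $r/h$.

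Start from $\|x_0\|=1$. For $t\le T'$ and for every choice of mini-batches, Gronwall's inequality gives $\zeta_t=O(h^2)$ and $x_t=\varphi_{th}x_0+O(h)$. The iterates thus stay in a compact set that avoids the origin, and the expansion (\ref{eq:step}) holds for $\log J_{X,h}$ at every step. Summing it epoch by epoch gives, uniformly in $x_0$ and for small $h$,
\[
\E\log J_{X,h}(x_{T'})-\log J_{X,h}(x_0)=h^3\Big(\int_0^r\Gen\log J_X(\varphi_vx_0)\,dv+o(1)\Big)\ge\frac{\delta rh^3}4 .
\]
By homogeneity, this holds for every $x_0\ne0$. Iterating it shows that the expected logarithm of the norm of a product of $k$ block matrices grows at least linearly in $k$.

These matrices are bounded, independent and identically distributed. By \citet{furstenberg1960}, $k^{-1}$ times the logarithm of the norm of their product converges almost surely to the limit of its expectation, which is positive. Let $\Xi_t$ be the linear map from $x_{T'}$ to $x_t$. The maps of incomplete blocks have bounded inverses, so $\liminf_tt^{-1}\log\|\Xi_t\|>0$ almost surely.

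Now restore the injected noise. Condition on all mini-batches and on the $\xi_t$ with $t\ge T'$. Then $x_t=\Xi_tx_{T'}+n_t$ with $\Xi_t$ and $n_t$ fixed, and $x_{T'}$ is a nondegenerate Gaussian vector. Projecting onto the top singular direction of $\Xi_t$ shows that the event $\|x_t\|\le t^{-2}\|\Xi_t\|$ has conditional probability $O(t^{-2})$. The Borel--Cantelli lemma completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:reg}}
Take $X=H/n\in\mathcal S$, which tends to $\Sigma$ almost surely. By Lemma~\ref{lem:coef}, the law of large numbers and the formula for Gaussian fourth moments,
\begin{align*}
\frac1\kappa\sum_{i,j}c_{ij}H_iXH_j&\to(\tr\Sigma^2)\Sigma+\Sigma^3,\\
\frac1\kappa\sum_{i,j}c_{ij}(p\T XH_ip)(p\T XH_jp)&\to(p\T\Sigma^3p)(p\T\Sigma p)+(p\T\Sigma^2p)^2\le2\lambda_+^2(p\T\Sigma p)^2 .
\end{align*}
The second limit is uniform over unit vectors $p$. The projection $\Pi$ preserves the semidefinite order and fixes $X$, so
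\[
\big(\tr\Sigma^2+\lambda_-^2-o(1)\big)X\preceq\mathcal C(X)/\kappa\preceq\big(\tr\Sigma^2+\lambda_+^2+o(1)\big)X .
\]
The bounds on $\gamma_c$ follow from $\tr(X_*\mathcal C(X))=\gamma_c\tr(X_*X)$. Theorem~\ref{thm:explode} applies with $\gamma_1/\kappa=\tr\Sigma^2+\lambda_-^2-o(1)$ and $\gamma_2/\kappa=2\lambda_+^2+o(1)$. \qed

\end{document}
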